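\documentclass[times,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}

\newcommand{\Lq}{\mathcal{L}_q}
\newcommand{\Sep}{\mathcal{S}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\mun}{\boldsymbol{\mu}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Stable Separated Prototypes under a Free Encoder:\\
A Reed--Muller Construction and a Polylogarithmic Ceiling}
\author{Claude}
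\date{Autonomous unpublished manuscript}

\begin{abstract}
Prototype readout layers such as DDCL-Attention train an encoder and a bank
of $K$ prototypes on the Boltzmann-weighted squared distance at temperature
$T$. If the encoder can place its embeddings freely, the global minimum of
this loss puts every token and every prototype at one point. This paper asks
how much prototype separation the loss can nevertheless sustain, with no
decoder, normalisation or repulsion term.

Three results are proved. First, \emph{stable separated equilibria exist}.
A Reed--Muller-type code over $\Z/16$ gives $K$ tokens and $K$ prototypes
that form a nondegenerate local minimum, up to rigid motions, with squared
separation about $0.158\,T\log K$. It attracts the coupled training flow at
every learning rate ratio. Second, \emph{this is optimal up to one
logarithmic factor}: every equilibrium with $N$ tokens has squared separation
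$O(T(\log^2K+\log N))$, and the order $\log^2K$ is attained by saddle points.
Third, \emph{stability restricts the geometry}. A stable bank of dimension
$r$ has squared separation below $14\,rT$, and a regular simplex is unstable
once its squared side exceeds $4T$.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many representation learning methods pull embeddings towards learned
prototypes. A common objective is the squared distance averaged over softmax
assignments, as in Deep $k$-Means~\cite{Fard2020}. An expressive encoder can
drive any such objective to zero by mapping all inputs to one point, so a
reconstruction loss is usually added~\cite{Yang2017,Fard2020}.

The DDCL framework~\cite{DDCL} proposes that this loss resists collapse by
itself, and gives a Lyapunov theorem for a regularised system with a frozen
encoder. Cirrincione and Kumar~\cite{Source} turn it into a transformer
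readout and study the coupled system. Their Theorem~1 asserts an
exponentially stable equilibrium with distinct prototypes when the encoder
learns slowly. It assumes exponential convergence of the prototype subsystem
and takes distinctness from the regularised result. Their Theorem~2 obtains
distinctness from an added inverse-square barrier. Neither exhibits a
separated equilibrium of the bare loss, or says how large the separation can
be.

Both questions are treated here for an encoder that can move every token
independently. Existence is then far from evident. Tight clusters repel one
another and drift apart, while tokens shared between prototypes pull them
together. The two effects must balance, and the balance must survive every
displacement of every point.

The contributions are the following.

\begin{enumerate}[leftmargin=1.8em]
\item \textbf{A stable separated equilibrium}
(Sections~\ref{sec:bank}--\ref{sec:stability}): an explicit family with
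separation $(0.158\ldots+o(1))\,T\log K$, equal use of all prototypes, and a
Hessian that is positive in every direction other than rigid motions.

\item \textbf{Ceilings on separation} (Section~\ref{sec:ceiling}):
$O(T(\log^2K+\log N))$ at every equilibrium, and $14\,rT$ at every
semistable one. A bank lying on two parallel hyperplanes more than
$\sqrt{2T}$ apart is unstable.

\item \textbf{Sharpness} (Section~\ref{sec:sharp}): the first ceiling is
attained within a factor $9+o(1)$ by saddle points, and within a factor
$O(\log K)$ by stable equilibria.
\end{enumerate}

Section~\ref{sec:background} fixes the model, Section~\ref{sec:bank} builds
the bank, and Section~\ref{sec:theory} contains the theorems. Earlier work is
compared in Section~\ref{sec:comparison}. Sections~\ref{sec:discussion}
and~\ref{sec:conclusions} give consequences, limitations and an open problem.

\section{Background}
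\label{sec:background}

\subsection{The loss and the free encoder}

For tokens $Z=(\z_n)_{n\le N}$ and prototypes $P=(\p_k)_{k\le K}$ in $\R^m$,
with $K\ge2$, put
\[
d_{nk}=\norm{\z_n-\p_k}^2,\qquad
q_{nk}=\frac{e^{-d_{nk}/T}}{\sum_j e^{-d_{nj}/T}},\qquad
\Lq=\sum_{n,k}q_{nk}d_{nk}.
\]
As in~\cite{Source}, the readout is $\mun=\sum_kq_{nk}\p_k$ and the
\emph{separation} is $\Sep(P)=\min_{j\ne k}\norm{\p_j-\p_k}^2$. Scaling all
points by $\sqrt T$ reduces every statement to $T=1$, which is assumed in all
proofs and auxiliary results. Logarithms are natural.

\begin{definition}[Equilibria]
A configuration $(Z,P)$ is an \emph{equilibrium} if
$\nabla_Z\Lq=\nabla_P\Lq=0$. It is \emph{semistable} if its Hessian is also
positive semidefinite. It is \emph{stable} if, in addition, the kernel of the
Hessian consists only of infinitesimal rigid motions.
\end{definition}

The following standard argument links these notions to a smooth encoder
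$\theta\mapsto Z(\theta)$ trained by the flow
$\dot\theta=-\eta_\theta\nabla_\theta\Lq$, $\dot P=-\eta_P\nabla_P\Lq$. The
encoder is \emph{free} at $\theta^*$ if its Jacobian there is onto. A linear
head on linearly independent features is an example.

\begin{proposition}[From configurations to encoders]
\label{prop:encoder}
Let $Z^*=Z(\theta^*)$.
\begin{enumerate}[label=(\roman*)]
\item If $(Z^*,P^*)$ is stable, then $(\theta^*,P^*)$ is a local minimum. If
the encoder is also free, then for all $\eta_\theta,\eta_P>0$ the flow started
nearby converges exponentially to a configuration congruent to $(Z^*,P^*)$.
\item If the encoder is free and $(\theta^*,P^*)$ is a fixed point, then
$(Z^*,P^*)$ is an equilibrium. If the fixed point is Lyapunov stable for some
$\eta_\theta,\eta_P>0$, then $(Z^*,P^*)$ is semistable.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The congruent copies of $(Z^*,P^*)$ form a critical manifold with
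constant loss $L^*$ and positive definite normal Hessian. Nearby, $\Lq-L^*$
and $\norm{\nabla\Lq}^2$ are both comparable to the squared distance from it.
This gives local minimality. For a free encoder,
$\norm{\nabla\Lq}^2\ge\mathrm{const}\cdot(\Lq-L^*)$ also holds in
$(\theta,P)$. Hence $\sqrt{\Lq-L^*}$ decays exponentially and bounds the
remaining length of the trajectory up to a constant.

(ii) Surjectivity forces $\nabla_Z\Lq=0$, so the Hessian $G$ in $(\theta,P)$
is the pull-back of the Hessian in $(Z,P)$. A negative direction of the
latter gives one of $G$. With $\Lambda$ the diagonal matrix of learning rates,
the linearisation $-\Lambda G$ is similar to $-\Lambda^{1/2}G\Lambda^{1/2}$
and then has a positive eigenvalue.
\end{proof}

\subsection{First and second variations}

Define
\[
\ell_n=\sum_kq_{nk}d_{nk},\qquad u_{nk}=d_{nk}-\ell_n,\qquad
w_{nk}=q_{nk}(1-u_{nk}).
\]
The signed weights $w_{nk}$ are those of equilibrium $k$-means~\cite{He2024}.
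They satisfy $\sum_kw_{nk}=1$, and a negative weight is a repulsion.

\begin{lemma}[Variations]
\label{lem:var}
The gradients are
\[
\nabla_{\z_n}\Lq=2\sum_kw_{nk}(\z_n-\p_k),\qquad
\nabla_{\p_k}\Lq=2\sum_nw_{nk}(\p_k-\z_n).
\]
Displace $\z_n$ along $\mathbf a_n$ and $\p_k$ along $\mathbf b_k$, and put
$h_{nk}=\ip{\z_n-\p_k}{\mathbf a_n-\mathbf b_k}$ and
$\bar h_n=\sum_kq_{nk}h_{nk}$. The second derivative $\Hs$ satisfies
\begin{equation}
\tfrac12\Hs=\sum_{n,k}w_{nk}\norm{\mathbf a_n-\mathbf b_k}^2
+2\sum_{n,k}q_{nk}(u_{nk}-2)(h_{nk}-\bar h_n)^2 .
\label{eq:hess}
\end{equation}
\end{lemma}

\begin{proof}
Regard $\ell=\E_q d$ as a function of $d\in\R^K$. In a direction $f$, the
derivative of $q_k$ is $-q_k(f_k-\E_qf)$. Therefore
$\ell'=\E_q[(1-u)f]$ and $\ell''=\E_q[(u-2)(f-\E_qf)^2]$. Apply the chain
rule with $d_{nk}'=2h_{nk}$ and
$d_{nk}''=2\norm{\mathbf a_n-\mathbf b_k}^2$.
\end{proof}

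The \emph{tension} of token $n$ is
$v_n=\sum_kw_{nk}d_{nk}=\ell_n-\Var_{q_n}(d_{n\cdot})$. At an equilibrium the
derivative along dilations vanishes and $\z_n=\sum_kw_{nk}\p_k$. Hence, for
every point $\mathbf o$,
\begin{equation}
\sum_nv_n=0,\qquad
v_n=\sum_kw_{nk}\norm{\p_k-\mathbf o}^2-\norm{\z_n-\mathbf o}^2 .
\label{eq:tension}
\end{equation}

\begin{remark}
\label{rem:sg}
A stop gradient on the assignments replaces $w$ by $q$. The first identity
in~\eqref{eq:tension} then reads $\Lq=0$, so total collapse is the only fixed
point. Gradients are taken through the assignments throughout this paper.
\end{remark}

One classical result from coding theory is needed.

\begin{fact}[Reed--Muller distance~\cite{MS1977}]
\label{fact:rm}
A nonzero multilinear polynomial of degree at most $j$ over $\F_2$ is nonzero
on at least a fraction $2^{-j}$ of $\F_2^\nu$.
\end{fact}

\section{The Reed--Muller Prototype Bank}
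\label{sec:bank}

\subsection{Definition}

Let $\nu$ be a large integer; asymptotic notation for the construction refers
to $\nu\to\infty$. Put
\[
X=\F_2^\nu,\quad M=2^\nu,\quad r=2M,\quad
\phi=\pi/8,\quad s=\cos\phi,\quad\delta=1-s .
\]
Let $W_a(x)=(-1)^{a\cdot x}$ and $\Xi=\{\pm W_a:a\in X\}$. Let $\Gamma$ be the
additive subgroup of $(\Z/16)^X$ generated by $\Xi$. For $x_i\in\{0,1\}$ one
has $W_a=\prod_{i:a_i=1}(1-2x_i)$ and $2x_i=1-W_{e_i}$, and products of Walsh
functions are Walsh functions. So $\Gamma$ consists exactly of the functions
\begin{equation}
g(x)=\sum_{|S|\le3}2^{|S|}\gamma_S\prod_{i\in S}x_i,
\qquad \gamma_S\in\Z/2^{4-|S|}.
\label{eq:poly}
\end{equation}
The coefficients are unique by M\"obius inversion. All values of $g$ have the
same parity, so $\Gamma$ splits into an even subgroup $\Gamma_0$ and an odd
coset $\Gamma_1\supset\Xi$. Each has size
\begin{equation}
K=2^{\,3+3\nu+2\binom\nu2+\binom\nu3}.
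\label{eq:K}
\end{equation}
Embed $\Gamma$ in the unit sphere of $\mathbb C^M=\R^r\subset\R^m$, and define
a correlation, by
\[
\Psi(g)=M^{-1/2}\bigl(e^{i\phi g(x)}\bigr)_{x\in X},\qquad
c(g)=\E_{x}\cos\bigl(\phi g(x)\bigr).
\]
All inner products are real.

\begin{definition}[Reed--Muller configuration]
\label{def:config}
For $\beta=2R^2>0$, the prototypes are $R\Psi(y)$ with $y\in\Gamma_0$, and the
tokens are $R\Psi(y)$ with $y\in\Gamma_1$.
\end{definition}

The points indexed by $y$ and $y+g$ have squared distance $\beta(1-c(g))$.
Hence $q_{nk}$, $u_{nk}$ and $w_{nk}$ depend only on the difference
$g\in\Gamma_1$. They are written $q(g)$, $u(g)$ and $w(g)$.

\subsection{Distances}

Each token has $2M$ nearest prototypes, followed by a gap, and is almost
orthogonal to almost all prototypes.

\begin{lemma}[Gap]
\label{lem:gap}
One has $c=s$ on $\Xi$ and $\max_{\Gamma_0\setminus\{0\}}c=s^2$. Every
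$g\in\Gamma\setminus(\Xi\cup\{0\})$ has $c(g)\le s-1/15$.
\end{lemma}

\begin{proof}
The value on $\Xi$ is immediate. Let $g\ne0$ be even, and let $2^j$ be the
largest power of two dividing all its values, so $1\le j\le3$. By M\"obius
inversion and~\eqref{eq:poly}, $g/2^j$ modulo $2$ is a nonzero polynomial of
degree at most $j$. By Fact~\ref{fact:rm}, $g$ is an odd multiple of $2^j$ on
a fraction at least $2^{-j}$ of $X$. Thus
$1-c(g)\ge2^{-j}(1-\cos2^j\phi)$. This equals $\sin^2\phi$ for $j=1$ and
$1/4$ for $j=2,3$. So $c(g)\le s^2<s-1/15$, with $c(g)=s^2$ at $g=2x_1$.

Let $g$ be odd and outside $\Xi$. By~\eqref{eq:poly}, $g\equiv\xi\pmod4$ for
some $\xi\in\Xi$. By the previous paragraph, $g-\xi$ is nonzero on at least
one eighth of $X$. At those points $g\ne\pm1$, since
$-\xi\not\equiv\xi\pmod4$. Hence $c(g)\le s-(s-\cos3\phi)/8<s-1/15$.
\end{proof}

\begin{lemma}[Few correlated words]
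\label{lem:few}
At most $\exp(O(\nu^2\log\nu))$ elements of $\Gamma$ satisfy
$|c(g)|\ge\nu^{-4}$.
\end{lemma}

\begin{proof}
Write $\partial_tg(x)=g(x+t)-g(x)$. Then $\partial_tW_a$ is $-2W_a$ if
$a\cdot t=1$ and $0$ otherwise. For $g=\sum_an_aW_a$ this gives, modulo $16$,
\[
\partial_{t_1}\partial_{t_2}\partial_{t_3}g=8\,\tau_g(t_1,t_2,t_3),\qquad
\tau_g=\sum_an_a(a\cdot t_1)(a\cdot t_2)(a\cdot t_3)\in\F_2 .
\]
The trilinear form $\tau_g$ determines the cubic coefficients
in~\eqref{eq:poly}, so each form arises from at most $2^{O(\nu^2)}$ words.

Let $|c(g)|\ge\nu^{-4}$ and $\rho=\lceil32\log_2\nu\rceil$. Three applications
of the Cauchy--Schwarz inequality give
\[
2^{-\rho}\le\bigl|\E_xe^{i\phi g(x)}\bigr|^8
\le\E_{t_1,t_2,t_3}(-1)^{\tau_g}
=\E_t\,2^{-\operatorname{rank}\tau_g(t,\cdot,\cdot)} .
\]
So the slice $\tau_g(t,\cdot,\cdot)$ has rank at most $\rho$ for a fraction at
least $2^{-\rho-1}$ of all $t$. These $t$ span a subspace of codimension at
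most $\rho+1$. The form is therefore specified by a basis of $X$, by
$\nu-\rho-1$ matrices of rank at most $\rho$, and by $\rho+1$ arbitrary
matrices. There are at most $2^{\nu^2+2\rho\nu^2+(\rho+1)\nu^2}$ choices.
\end{proof}

\subsection{Characters and moments}

Every character of $\Gamma$ has the form
$\chi_f(g)=\exp(i\phi\sum_xf(x)g(x))$ with $f\in\Z^X$. On the generators,
\begin{equation}
\chi_f(W_a)=e^{i\phi\tilde f(a)},\qquad \tilde f=\sum_xf(x)W_x .
\label{eq:dual}
\end{equation}
Thus $\tilde f$ modulo $16$ determines $\chi_f$, and is itself an element of
$\Gamma$. This self-duality will turn Lemma~\ref{lem:gap} into a spectral gap.
The \emph{coordinate characters} $g\mapsto e^{\pm i\phi g(x)}$ correspond to
$\tilde f\in\Xi$.

\begin{lemma}[Moments]
\label{lem:moments}
Let $y$ be uniform on $\Gamma_0$ or on $\Gamma_1$, and $\Psi=\Psi(y)\in\R^r$.
Then $\E\Psi=0$ and $\E\Psi\Psi^\top=I/r$. For every symmetric matrix $A$,
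\[
\Var\ip{\Psi}{A\Psi}\le2\norm{A}_F^2/r^2 .
\]
\end{lemma}

\begin{proof}
A monomial of degree at most four in the complex coordinates and their
conjugates is a multiple of some $\chi_f$ with $\norm f_1\le4$. If $f\ne0$,
then $1\le|\tilde f(a)|\le4$ for some $a$, so $\chi_f(2W_a)\ne1$. Such a
character is nontrivial on $\Gamma_0$ and has mean zero on both cosets. The
moments up to order four are therefore those of independent uniform phases.

This gives the first two claims. For the third, split $A$ into $2\times2$
blocks; the corresponding terms are uncorrelated. An unordered pair
$x\ne x'$ contributes variance $4\norm{A_{xx'}}_F^2/r^2$. A diagonal block
with eigenvalues $\lambda_1,\lambda_2$ contributes
$(\lambda_1-\lambda_2)^2/(2r^2)\le\norm{A_{xx}}_F^2/r^2$.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\subsection{The equilibrium radius}

Split $\Gamma_1$ into the near set $\Xi$, the far set
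$F=\{g\in\Gamma_1:|c(g)|<\nu^{-4}\}$ and the remainder $I$. The radius is
chosen so that the far prototypes receive assignment mass of order $1/\beta$.
Their repulsive weight is then of order one. Write $\pi_G$ for the uniform
distribution on a set $G$.

\begin{proposition}[Force balance]
\label{prop:balance}
For large $\nu$ there is $\beta=(1+o(1))\log K/s$ at which
Definition~\ref{def:config} gives an equilibrium. With $\omega=\delta/s$, it
satisfies:
\begin{enumerate}[label=(\roman*)]
\item $q(\Xi)=1-o(1)$, and $u=-\omega+o(1)$ on $\Xi$;
\item $u\ge\beta/15-2$ on $I\cup F$, and $q\,u=(\omega+o(1))/K$ uniformly on
$F$;
\item $\norm{w-(1+\omega)\pi_\Xi+\omega\pi_{\Gamma_1}}_1=o(1)$;
\item $\hat w(\chi):=\sum_gw(g)\chi(g)=1$ for every coordinate character.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\omega_\beta=s\beta Ke^{-s\beta}/(2M)$. Consider the interval of
$\beta>1/s$ on which $\delta/2\le\omega_\beta\le1$. On it,
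$s\beta=\log K+O(\nu)$, which is of order $\nu^3$. All estimates below are
uniform on this interval.

Measure the Boltzmann factors $e^{\beta c(g)}$ relative to their total
$2Me^{\beta s}$ on $\Xi$. By Lemmas~\ref{lem:gap} and~\ref{lem:few}, the set
$I$ has relative mass at most $\exp(O(\nu^2\log\nu)-\beta/15)=o(1/\beta)$. On
$F$ one has $e^{\beta c}=1+o(1)$, and $|F|=(1-o(1))K$. Hence
\[
q(g)=\frac{\omega_\beta+o(1)}{s\beta K}\quad(g\in F),\qquad
q(\Xi)=1-O(1/\beta).
\]
With $\bar c=\sum_gq(g)c(g)$, it follows that
$\beta(s-\bar c)=\omega_\beta+o(1)$. Since $u(g)=\beta(\bar c-c(g))$,
statements (i)--(iii) hold with $\omega_\beta$ in place of $\omega$.

In particular $\sum_gw(g)c(g)=(1+\omega_\beta)s+o(1)$. This is below $1$ at
$\omega_\beta=\delta/2$ and above $1$ at $\omega_\beta=1$. By continuity it
equals $1$ at some $\beta$, and there $\omega_\beta=\delta/s+o(1)$.

The weight $w$ is invariant under $g\mapsto-g$ and under translations of $X$.
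So $\sum_gw(g)e^{\pm i\phi g(x)}$ is real and independent of $x$, and equals
$\sum_gw(g)c(g)=1$. This is (iv). It gives $\sum_gw(g)\Psi(y+g)=\Psi(y)$ for
every $y\in\Gamma$, so both gradients in Lemma~\ref{lem:var} vanish.
\end{proof}

\subsection{Stability theorem}
\label{sec:stability}

\begin{theorem}[Stable separated equilibria]
\label{thm:main}
Let $\nu$ be sufficiently large and $K$ as in~\eqref{eq:K}. For every $T>0$
and every $m\ge2^{\nu+1}$ there is a stable equilibrium in $\R^m$ with $K$
tokens and $K$ prototypes such that
\[
\Sep(P)=(c_*+o(1))\,T\log K,\qquad
c_*=\frac{\sin^2(\pi/8)}{\cos(\pi/8)}=0.158\ldots
\]
The tokens have the same separation, every prototype has mean assignment
exactly $1/K$, and the readout is $\mun=(\cos(\pi/8)+o(1))\,\z_n$.
\end{theorem}

\begin{proof}
Take the equilibrium of Proposition~\ref{prop:balance}. By
Lemma~\ref{lem:gap}, both separations equal $\beta(1-s^2)$. The assignment
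matrix is doubly stochastic, and the symmetry used for (iv) gives
$\mun=\bar c\,\z_n$. Stability is proved in \ref{app:stability}.
\end{proof}

\begin{remark}
Two mechanisms give stability. The first sum in~\eqref{eq:hess} vanishes on
affine displacements and has a spectral gap on their complement. Affine
displacements must be controlled by the second sum, where near pairs count
negatively and far pairs positively. The near strains have relative size
$\delta$, so their contribution is of order $\delta^2$. The far pairs carry
weight $\omega\approx\delta$, and they dominate.
\end{remark}

\subsection{Ceilings on separation}
\label{sec:ceiling}

The configuration is now arbitrary, and $\Sep=\Sep(P)$. Call a token
\emph{captured} if it lies within distance $\sqrt\Sep/3$ of a prototype.

\begin{lemma}[Captured tokens have negative tension]
\label{lem:captured}
At an equilibrium with $\Sep>6$, let token $n$ be captured by $\p_1$, and put
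$\Sigma=\sum_{k\ne1}e^{-\norm{\p_k-\p_1}^2/6}$. If $\Sigma\le1$, then
$-\frac94\Sigma<v_n<0$.
\end{lemma}

\begin{proof}
For $k\ne1$ let $\rho_k=\norm{\p_k-\p_1}\ge\sqrt\Sep$. Then
\[
\Delta_k:=d_{nk}-d_{n1}\ge\rho_k^2-\tfrac23\rho_k\sqrt\Sep\ge\rho_k^2/3>2,
\qquad q_{nk}\le e^{-\Delta_k}.
\]
Since $xe^{-x/2}<1$ and $x^2e^{-x/2}<9/4$ for $x\ge0$, it follows that
$\ell_n-d_{n1}\le\Sigma$ and $\Var_{q_n}(d_{n\cdot})<\frac94\Sigma$. The second
bound gives $v_n>-\frac94\Sigma$. The first gives $u_{nk}>1$, hence
$w_{nk}<0$, for all $k\ne1$. Now use~\eqref{eq:tension} with $\mathbf o=\p_1$.
\end{proof}

\begin{theorem}[Ceilings]
\label{thm:ceiling}
Let $(Z,P)$ be an equilibrium, and let $r\ge1$ be the dimension of the affine
hull of $P$.
\begin{enumerate}[label=(\alph*)]
\item $\Sep(P)<T\max\{\frac94(\log K+3)^2,\ 6\log(9NK)\}$.
\item If it is semistable, then $\Sep(P)<14\,rT$.
\item If it is semistable and $P$ lies on two parallel hyperplanes at distance
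$t$, meeting both, then $t^2\le2T$. In particular, a semistable regular
simplex has $\Sep(P)\le4T$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{(a)} Let $L=\log K$. Fix a token, draw $k$ from $q_n$, and put
$Y=-\log q_{nk}\ge0$. This differs from $d_{nk}$ by a constant, and
$\Pr(Y>L+x)\le e^{-x}$. Since $|Y-L/2|\le L/2+(Y-L)_+$,
\[
\Var_{q_n}(d_{n\cdot})\le L^2/4+L+2\le\tfrac14(L+3)^2-\tfrac14 .
\]
Suppose (a) fails. A token that is not captured has
$\ell_n>\Sep/9\ge\frac14(L+3)^2$, so $v_n>1/4$. A captured token has
$\Sigma\le Ke^{-\Sep/6}\le1/(9N)$, so $-1/(4N)<v_n<0$. Thus $\sum_nv_n$ is
negative if all tokens are captured, and positive otherwise. Both cases
contradict~\eqref{eq:tension}.

\textit{(b)} Displace only token $n$, and sum~\eqref{eq:hess} over an
orthonormal basis of the directions of the affine hull. Using
\eqref{eq:tension} with $\mathbf o=\mun$, and
$\ell_n=\norm{\z_n-\mun}^2+\sum_kq_{nk}\norm{\p_k-\mun}^2$, gives
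\begin{equation}
0\le r+2\sum_kq_{nk}(u_{nk}-2)\norm{\p_k-\mun}^2=r-2(v_n+\ell_n).
\label{eq:trace}
\end{equation}
Suppose $\Sep\ge14r$. A token that is not captured has $\ell_n>r/2$, so
$v_n<0$ by~\eqref{eq:trace}. By a volume argument, for $j\ge1$ at most
$(2j+3)^r\le5^{jr}$ prototypes lie within $(j+1)\sqrt\Sep$ of a given one.
So a captured token has $\Sigma\le\sum_{j\ge1}(5e^{-7/3})^{jr}<1$, and $v_n<0$
by Lemma~\ref{lem:captured}. All tensions are negative, which
contradicts~\eqref{eq:tension}.

\textit{(c)} Choose the origin and a unit vector $\mathbf e$ so that
$\ip{\mathbf e}{\p_k}=t\iota_k$ with $\iota_k\in\{0,1\}$. Put
$B_n=\sum_kw_{nk}\iota_k$ and $Q_n=\sum_kq_{nk}\iota_k\in(0,1)$. The token
equations give $\ip{\mathbf e}{\z_n}=tB_n$. Summing the prototype equations
over $\iota_k=1$ then gives
\begin{equation}
\sum_nB_n(1-B_n)=0 .
\label{eq:cut}
\end{equation}
Take $\mathbf b_k=\iota_k\mathbf e$. Take $\mathbf a_n=-B_n\mathbf e$ if
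$B_n\le1/2$, and $\mathbf a_n=(2-B_n)\mathbf e$ otherwise.

Consider a token with $B_n\le1/2$, and drop its index. Then
$h_k=t(\iota_k-B^2)$, so $h_k-\bar h=t(\iota_k-Q)$. Since
$\sum_kq_ku_k\iota_k=Q-B$,
\[
\sum_kw_k\norm{\mathbf a-\mathbf b_k}^2=B+3B^2,\qquad
\sum_kq_k(u_k-2)(\iota_k-Q)^2=-B-Q(1-2B).
\]
With $\lambda=2t^2$, the contribution of this token to~\eqref{eq:hess} is
\[
(1-\lambda)B(1-B)+\bigl[(4-\lambda)B^2-\lambda Q(1-2B)\bigr].
\]
If $\lambda>4$, the bracket is strictly negative. Exchanging the hyperplanes
gives the same expression for $B>1/2$, with $1-B$ and $1-Q$ in place of $B$
and $Q$. The first terms sum to zero by~\eqref{eq:cut}, so $\Hs<0$. Hence
$t^2\le2$. Finally, a vertex of a regular simplex has squared distance at
least $\Sep/2$ from the opposite facet.
\end{proof}

\subsection{Sharpness}
\label{sec:sharp}

\begin{proposition}[Saddles attain the first ceiling]
\label{prop:saddle}
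For infinitely many $K$ there is an equilibrium with $N\le K^2$ and
$\Sep(P)\ge(\frac14-o(1))\,T\log^2K$.
\end{proposition}

\begin{proof}
Let $\kappa$ be a large prime. Let $K=\kappa^j$ be its least power with
$\Lambda:=\log(K/\kappa-1)>4\sqrt\kappa$, so that
$\log K=(4+o(1))\sqrt\kappa$. For $G\subset\F_\kappa^j$ let
$\psi(G)\in\R^K$ be the unit vector along $\mathbf1_G-(|G|/K)\mathbf1$. Take
as prototypes the vectors $R\psi(\{k\})$, and as tokens the vectors $R\psi(G)$
for all affine lines $G$. Put $\beta=2R^2$.

The distances $d_{nk}$ take two values, according to incidence. They differ
by $\beta\gamma$, where
$\gamma=[\kappa(1-\kappa/K)(1-1/K)]^{-1/2}\ge\kappa^{-1/2}$. The weights also
depend only on incidence, and all tokens have the same tension $v$. Two points
lie on exactly one line, so the gradient at each token or prototype is
parallel to its position. Its inner product with that position is $v$ for a
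token and $Nv/K$ for a prototype. It therefore suffices to solve $v=0$.

At $\beta=\Lambda/\gamma$ the two distances are equally likely, and
$\ell_n\le\beta$ because $\beta$ is the unweighted mean distance. So
$v\le\Lambda\sqrt\kappa-\Lambda^2/4<0$. As $\beta\to\infty$, $\ell_n\to\infty$
and the variance tends to zero. Hence $v=0$ at some $\beta>\Lambda/\gamma$,
where $\Sep\ge\beta\ge(4-o(1))\kappa$.
\end{proof}

These banks are regular simplices, so they are unstable by
Theorem~\ref{thm:ceiling}(c).

\begin{corollary}[Largest sustainable separation]
\label{cor:main}
Consider configurations in any dimension with at most $K$ tokens and at most
$K$ prototypes. The supremum of the separation over equilibria is
$\Theta(T\log^2K)$. Its supremum $\Sep^*(K)$ over stable equilibria satisfies
\[
(c_*-o(1))\log K\le\Sep^*(K)/T\le(\tfrac94+o(1))\log^2K .
\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:ceiling}(a) with Proposition~\ref{prop:saddle},
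applied with at most $\sqrt K$ prototypes, and with Theorem~\ref{thm:main}. In
both families the logarithms of consecutive sizes have ratio tending to one.
\end{proof}

\section{Comparison with Related Results}
\label{sec:comparison}

\paragraph{Frozen embeddings}
The Lyapunov theorem of~\cite{DDCL} concerns fixed features and a regularised
energy. He~\cite{He2024} identified the repulsion in the Boltzmann-weighted
loss, also for fixed data. The critical temperature of the related free energy
goes back to Rose, Gurewitz and Fox~\cite{Rose1990}. Felix Arredondo et
al.~\cite{Felix2026} prove that this free energy has local minima near
nondegenerate Lloyd fixed points at low temperature. They also observe
experimentally that learned representations contract until the clustering
collapses. The free energy has gradient weights $q$, so
Remark~\ref{rem:sg} applies to it.

\paragraph{Free embeddings}
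Treating embeddings as variables is the unconstrained features
model~\cite{Mixon2022}. For supervised cross-entropy with weight decay, its
minimisers are regular simplices~\cite{Zhu2021}, which contrasts with
Theorem~\ref{thm:ceiling}(c). The closest model is that of Yao, Li and
Liu~\cite{Yao2026}, with free sample and label embeddings and fixed
assignments. There, shared samples force collapse, and separation is restored
by a projection head with a stop gradient. In Theorem~\ref{thm:main} every
token is shared, and plain gradient flow keeps the separation. I know of no
earlier stable separated equilibrium of $\Lq$ with free embeddings, and no
earlier upper bound on the separation of its equilibria.

\paragraph{Borrowed tools}
Splitting a Hessian into a stress term and a stiffness term is the prestress
stability method of Connelly and Whiteley~\cite{CW1996}. Cayley graphs on
Reed--Muller codes, whose coordinates are top eigenfunctions with limited
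independence, are the short code of Barak et al.~\cite{Barak2015}. The group
$\Gamma$ adapts that idea so that each step rotates every coordinate by a small
angle. It is a multilevel code of Barnes--Wall type~\cite{Forney1988}, and its
words are non-classical polynomials~\cite{TZ2012}. Lemma~\ref{lem:few} is an
elementary variant of known weight distribution bounds~\cite{KLP2012,BHL2012}.

\section{Discussion}
\label{sec:discussion}

\subsection{Consequences for prototype readouts}

The conclusion sought in~\cite{Source} can hold, up to rigid motions, with no
regulariser and no separation of time scales. Its source is the derivative of
the assignments. By Remark~\ref{rem:sg}, forces computed under a stop gradient
cannot provide it.

The same conclusion cannot be strengthened much. For a free encoder and
polynomially many tokens, no learning rate ratio gives a fixed point with
separation beyond $O(T\log^2K)$. Annealing lowers this ceiling in proportion
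to $T$. Tight clusters are excluded as well. By Lemma~\ref{lem:captured}, at
any equilibrium with $\Sep>6T\max\{1,\log K\}$ some token is farther than
$\sqrt\Sep/3$ from every prototype.

\subsection{Limitations}

\textbf{Size and locality.}
The construction is asymptotic and far larger than practical banks. It is a
local minimum, and nothing is claimed about reaching it from a random start.

\textbf{Scope of the ceilings.}
They concern the loss $\Lq$ alone and a free encoder. A task loss, a
normalisation or a restricted encoder exerts further forces.

\section{Conclusions}
\label{sec:conclusions}

\subsection*{Summary of the results}

The Boltzmann-weighted prototype loss can by itself hold a free encoder at a
stable configuration with separation of order $T\log K$. With polynomially
many tokens, no equilibrium exceeds order $T\log^2K$. Stable separation much
larger than $T$ requires high dimension and cannot come from a regular
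simplex.

\subsection*{Open problem}

The order of $\Sep^*(K)/T$ between $\log K$ and $\log^2K$ is not determined
here. By Proposition~\ref{prop:saddle}, an upper bound of smaller order would
have to use stability.

\appendix
\section{Proof of stability in Theorem~\ref{thm:main}}
\label{app:stability}

\paragraph{Setting}
A displacement of all tokens and prototypes is a map $D:\Gamma\to\R^m$. Write
$\norm D_\Gamma^2=\E_{y\in\Gamma}\norm{D(y)}^2$. The mean square over either
coset is at most $2\norm D_\Gamma^2$. Below, $y$ is uniform on $\Gamma_1$,
$g\in\Gamma_1$ and $y'=y+g$. Put
\[
h(y,g)=\ip{\Psi(y)-\Psi(y')}{D(y)-D(y')},\qquad
\bar h(y)=\sum_gq(g)h(y,g).
\]
By~\eqref{eq:hess}, $\Hs/(2K)=\mathcal E+\beta\mathcal B$, where
\[
\mathcal E=\E_y\sum_gw(g)\norm{D(y)-D(y')}^2,\qquad
\mathcal B=\E_y\sum_gq(g)(u(g)-2)(h-\bar h)^2 .
\]

Decompose $D=D_0+A\Psi+U$. Here $D_0$ is constant, $A:\R^r\to\R^m$ is linear,
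and $U$ is orthogonal in $L^2(\Gamma)$ to the constants and the coordinate
characters. At an equilibrium, infinitesimal rigid motions lie in the kernel
of the Hessian. After subtracting one, $D_0=0$ and $A$ is a symmetric map of
$\R^r$ to itself. It remains to show that $\Hs>0$ unless $A=0$ and $U=0$.

Define the radial displacement $\alpha=\ip{\Psi}{D}$ on $\Gamma$, and put
\[
\sigma=\frac{\norm A_F}{r},\qquad
\varsigma^2=\Var_{\Gamma_0}\alpha,\qquad
J^2=4\sigma^2+\varsigma^2,\qquad
\epsilon=\frac{3\norm U_\Gamma}{\sqrt r}.
\]
Then $\norm D_\Gamma^2=r\sigma^2+\norm U_\Gamma^2\le r(J^2+\epsilon^2)$. All
$o(1)$ terms below are independent of $D$.

\paragraph{Spectral gap}
Since $w(g)=w(-g)$, the average in $\mathcal E$ may be taken over all
$y\in\Gamma$. Parseval's identity gives
\[
\mathcal E=2\sum_\chi\bigl(1-\hat w(\chi)\bigr)\norm{\hat D(\chi)}^2 .
\]
The trivial and coordinate characters have $\hat w=1$, and the parity
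character has $\hat w=-1$. Any other character $\chi_f$ has mean zero on
$\Gamma_1$. By~\eqref{eq:dual}, its mean on $\Xi$ is $c(\tilde f)$, where
$\tilde f\notin\Xi\cup\{0\}$. Lemma~\ref{lem:gap} and
Proposition~\ref{prop:balance}(iii) give
\[
\hat w(\chi_f)\le\frac{s-1/15}{s}+o(1)\le1-\frac1{15}.
\]
Therefore
\begin{equation}
\mathcal E\ge\tfrac2{15}\norm U_\Gamma^2 .
\label{eq:E}
\end{equation}

\paragraph{Reduction to two uniform distributions}
For $G\in\{\Xi,\Gamma_1\}$ let $[h]_G^2=\E_y\Var_{g\sim\pi_G}h(y,g)$. This
defines a seminorm. It vanishes on functions of $y$ alone and is at most the
standard deviation over $(y,g)$.

Fix $y$, and let $h_\Xi$ be the mean of $h$ over $\Xi$. Since
$\sum_gq(g)(h-\bar h)=0$, the Cauchy--Schwarz inequality gives
\[
q(\Xi)(h_\Xi-\bar h)^2\le\frac{1-q(\Xi)}{q(\Xi)}
\sum_{g\notin\Xi}q(g)(h-\bar h)^2 .
\]
The prefactor is $o(1)$, and $q$ and $u$ are constant on $\Xi$. By
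Proposition~\ref{prop:balance}(i), for large $\nu$,
\[
\mathcal B\ge\E_y\sum_{g\notin\Xi}q(g)(u(g)-3)(h-\bar h)^2
-(2+\omega+o(1))[h]_\Xi^2 .
\]
By Proposition~\ref{prop:balance}(ii), the terms with $g\in I$ are
nonnegative, and those with $g\in F$ have coefficient $(\omega+o(1))/K$.

For each fixed $g$ one has $\E_yh^2\le16\norm D_\Gamma^2$, and hence
$\E_y(h-\bar h)^2\le64\norm D_\Gamma^2$. By Lemma~\ref{lem:few},
$|\Gamma_1\setminus F|/K=o(1/r)$. Extending the uniformly weighted sum from
$F$ to $\Gamma_1$ thus costs $o(1)(J^2+\epsilon^2)$. This proves
\begin{equation}
\mathcal B\ge(\omega-o(1))[h]_{\Gamma_1}^2-(2+\omega+o(1))[h]_\Xi^2
-o(1)(J^2+\epsilon^2).
\label{eq:B}
\end{equation}

\paragraph{Far pairs}
For $g\sim\pi_{\Gamma_1}$, the points $y$ and $y'$ are independent and uniform
on their cosets. Expanding $h$ gives
\[
h=\alpha(y)+\alpha(y')-2\ip{\Psi(y)}{A\Psi(y')}
-\ip{\Psi(y)}{U(y')}-\ip{\Psi(y')}{U(y)} .
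\]
By Lemma~\ref{lem:moments}, each of the last two terms has second moment at
most $2\norm U_\Gamma^2/r\le(\epsilon/2)^2$. The third term has mean zero
given $y$, has second moment $4\sigma^2$, and is orthogonal to every function
of $y'$. So the first three terms together have seminorm exactly $J$, and
\begin{equation}
[h]_{\Gamma_1}\ge J-\epsilon .
\label{eq:far}
\end{equation}

\paragraph{Near pairs}
Let $g\sim\pi_\Xi$, viewed as a vector of signs. It is independent of $y$, and
also of $y'$. Put $\boldsymbol\xi=\Psi(y)-\Psi(y')$. With coordinatewise
products,
\[
\boldsymbol\xi=\delta\Psi(y)-\boldsymbol\zeta
=-\delta\Psi(y')+\boldsymbol\zeta',\qquad
\boldsymbol\zeta=i\sin\phi\;g\Psi(y),\quad
\boldsymbol\zeta'=-i\sin\phi\;g\Psi(y').
\]
Consequently
\begin{align*}
h={}&\ip{\boldsymbol\xi}{A\boldsymbol\xi}
+\delta\bigl(\alpha(y')-\ip{\Psi(y')}{A\Psi(y')}\bigr)
+\delta\ip{\Psi(y)}{U(y)}\\
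&-\ip{\boldsymbol\zeta}{U(y)}-\ip{\boldsymbol\zeta'}{U(y')} .
\end{align*}
The five terms are bounded in turn.

For fixed $g$, the vector $\boldsymbol\xi=(1-e^{i\phi g})\Psi(y)$ is
$\sqrt{2\delta}$ times an orthogonal image of $\Psi(y)$. By
Lemma~\ref{lem:moments}, the first term has conditional mean
$2\delta\operatorname{tr}(A)/r$, which does not depend on $g$, and conditional
variance at most $8\delta^2\sigma^2$. Its seminorm is therefore at most
$2\sqrt2\,\delta\sigma$. The second term has seminorm at most
$\delta(\varsigma+\sqrt2\,\sigma)$. The third depends only on $y$.

The signs $g(x)$ are orthonormal in $L^2(\pi_\Xi)$. So, given $y$, the fourth
term has second moment at most
$\sin^2\phi\,\norm{U(y)}^2/M\le\norm{U(y)}^2/r$. The fifth is treated in the
same way, given $y'$. Each has seminorm at most $\epsilon/2$. Adding these
bounds and applying the Cauchy--Schwarz inequality gives
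\begin{equation}
[h]_\Xi\le\delta(3\sqrt2\,\sigma+\varsigma)+\epsilon
\le\sqrt{11/2}\;\delta J+\epsilon .
\label{eq:near}
\end{equation}

\paragraph{Conclusion}
By~\eqref{eq:far}, $[h]_{\Gamma_1}^2\ge J^2-2J\epsilon$. Substitute this
and~\eqref{eq:near} into~\eqref{eq:B}. Since $2+\omega=(2-\delta)/s$ and
$\delta(2-\delta)=\sin^2\phi$, the coefficient of $J^2$ tends to
\[
\omega-\tfrac{11}2(2+\omega)\delta^2
=\frac\delta s\Bigl(1-\tfrac{11}2\sin^2\frac\pi8\Bigr)>0.19\,\frac\delta s .
\]
The coefficients of $J\epsilon$ and $\epsilon^2$ are bounded. So there are
absolute constants $c_1,C_1>0$ with $\mathcal B\ge c_1J^2-C_1\epsilon^2$ for
large $\nu$. Together with~\eqref{eq:E},
\[
\frac{\Hs}{2K}\ge\Bigl(\frac2{15}-\frac{9C_1\beta}{r}\Bigr)\norm U_\Gamma^2
+4c_1\beta\,\frac{\norm A_F^2}{r^2}.
\]
Finally $\beta=O(\nu^3)$ and $r=2^{\nu+1}$, so $\beta/r\to0$. For large $\nu$
the right side is positive unless $U=0$ and $A=0$. \hfill$\square$

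\end{document}
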